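# Convergence versus Divergence of Evolution Strategies on Scaling-invariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-elitist evolution strategies are known to have a linear rate on smooth scaling-invariant functions with a unique minimum, but the sign of this rate is not known in general. We prove that the usual requirement of an unbiased step-size rule is incompatible with convergence on the whole class. In every dimension $n\ge2$, and for all parameters that make the step-size grow on linear functions, cumulative step-size adaptation and the xNES step-size rule diverge almost surely on some function of the class. With population size $\lambda$ and learning rate one, this function can be chosen within a factor $1+O(\lambda^{3/2}/n)$ of the Euclidean norm in high dimension. In contrast, an explicit biased rule with fixed parameters converges linearly on every function of the class. We also find the asymptotically exact eccentricity at which the xNES rule starts to fail, and show that smoothness cannot be weakened to continuity.

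**Keywords:** scaling-invariant function · positively homogeneous function · evolution strategy · linear convergence

**Mathematics Subject Classification:** 90C56 · 65K05 · 60J20

## 1 Introduction

A function $f:\mathbb R^n\to\mathbb R$ is called scaling-invariant (SI) when dilations leave its ranking of points unchanged:
$$f(x)\le f(x')\iff f(\rho x)\le f(\rho x')\qquad(x,x'\in\mathbb R^n,\ \rho>0).$$
We place the center of the dilations at $0$. Let $\mathcal F$ be the class of strictly increasing transformations of $C^1$ SI functions whose unique global argmin is $0$. Touré, Gissler, Auger and Hansen [18] showed that continuous SI functions are increasing transformations of positively homogeneous (PH) functions, and they described the level sets of the functions in $\mathcal F$. Their aim was to prepare a proof that evolution strategies (ES) converge linearly on this class, by the method of [6].

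For the elitist (1+1)-ES, linear convergence on smooth PH functions is known [1, 5]. The strategies most used in practice are not elitist. For these, in the absence of an evolution path, Touré, Auger and Hansen [17] proved that $\frac1k\log\|X_k\|$ has a deterministic limit on every $f\in\mathcal F$, where $X_k$ is the current solution. Their main hypothesis is that the step-size grows on linear functions, and they leave the sign of the limit to simulations.

Convergence has been proved on the sphere for a small learning rate [3]. Gissler [10, Theorem 2.2] recently proved it on each convex quadratic, for a learning rate and a damping chosen after the quadratic. For covariance matrix adaptation on ellipsoidal functions, see [9].

We ask whether one non-elitist ES can converge on all of $\mathcal F$, and whether the standard ones do. The standard rules are *unbiased*: under random selection, the logarithm of the step-size has no drift. This is an explicit design principle [12]. We prove the following.

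- An explicit biased rule converges linearly on **every** $f\in\mathcal F$, with parameters that do not depend on $f$ (Theorem 3.1).
- Every unbiased rule in a broad class **diverges** on some $f\in\mathcal F$, from every initial state (Theorem 4.1). The class includes cumulative step-size adaptation with its evolution path. In high dimension, the level sets of $f$ can be taken uniformly close to spheres (Theorem 4.2).
- For the xNES rule, we find the eccentricity of the level sets at which failure begins, with its asymptotically exact constant (Theorem 4.3). On smooth norms and positive definite forms, this rule converges with parameters independent of conditioning and degree (Corollary 3.1).
- No rule without a path in our framework, biased or not, converges on all *continuous* SI functions with a unique minimum (Theorem 5.1).

Several ingredients have precedents. Akimoto, Auger and Hansen [2] used a weighted sum of the squared distance and the variance as a Lyapunov function for a deterministic ES flow on convex quadratics. Lee and Valiant [14] differentiated Gaussian averages along dilations in order to minimize star-convex functions. Treating fine ruggedness as noise is a familiar heuristic [16], and the scale in Theorem 4.2 agrees with progress-rate calculations on the noisy sphere [4]. That heuristic breaks down at small step-sizes, where a smooth function no longer resembles noise. The main work in Section 4 is to control those scales.

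### Notation

We assume $n\ge2$. The Euclidean norm is $\|\cdot\|$, and $\langle z\rangle=1+\|z\|$. A function $p$ is PH$_1$ if $p(\rho x)=\rho p(x)$ for $\rho>0$. The vector $N$ is standard normal in $\mathbb R^n$, and $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$ are the order statistics of $\lambda$ independent standard normal variables. The Prokhorov distance between probability laws is written $\operatorname{dist}$. Three classical results are stated in Appendix A.

## 2 Preliminaries

### 2.1 Smooth SI Functions

We first replace each function of $\mathcal F$ by a homogeneous one.

**Lemma 2.1.** *A function belongs to $\mathcal F$ if and only if it is a strictly increasing transformation of a PH$_1$ function $p$ that is positive and $C^1$ on $\mathbb R^n\setminus\{0\}$.*

*Proof.* Let $g$ be $C^1$ and SI, with unique argmin $0$ and $g(0)=0$. The mean value theorem on a half-line gives $z_0$ with $\nabla g(z_0)\cdot z_0>0$. By [18, Theorem 3.1], $g=\varphi\circ p$, where $p$ is continuous and PH$_1$ and $\varphi(t)=g(tz_0)$ is an increasing homeomorphism. Since $\varphi'(1)>0$, the function $p$ is $C^1$ near $\{p=1\}$, hence away from $0$ by homogeneity. Conversely, $p^2$ is $C^1$ and SI. ∎

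Euler's relation $\nabla p(x)\cdot x=p(x)$ shows that $\nu=\nabla p/\|\nabla p\|$ is well defined away from $0$. It is continuous and constant on half-lines. The level sets of $p$ are Lebesgue negligible. We define the *eccentricity*
$$L(f)=\log\frac{\max_{\|x\|=1}p(x)}{\min_{\|x\|=1}p(x)}.$$

### 2.2 Evolution Strategies and Step-size Rules

Fix $\lambda\ge2$ and weights $w_1\ge\dots\ge w_\lambda\ge0$ with $w_1>w_\lambda$. Their sum $\eta\in(0,1]$ is the learning rate, usually equal to one. For $v\in(\mathbb R^n)^\lambda$, put
$$A(v)=\sum_iw_iv^i,\qquad B(v)=\sum_iw_i(\|v^i\|^2-n).$$

The state consists of a solution $X_k$, a step-size $\sigma_k>0$ and a path $Y_k\in\mathbb R^n$. Each iteration draws a fresh tuple $U=(U^1,\dots,U^\lambda)$ of independent standard normal vectors. Sorting them by increasing value of $f(X_k+\sigma_kU^i)$ gives $V_{k+1}$. Then, for a fixed $c\in(0,1]$,
$$\begin{aligned}X_{k+1}&=X_k+\sigma_kA(V_{k+1}),\\ Y_{k+1}&=(1-c)Y_k+\sqrt{c(2-c)}\,A(V_{k+1})/\|w\|,\\ \sigma_{k+1}&=\sigma_ke^{\gamma_{k+1}},\qquad\gamma_{k+1}=\gamma(Y_{k+1},V_{k+1}).\end{aligned}$$

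The function $\gamma$ is the *rule*. It is *path-free* if it depends only on $v$. With a damping $d>0$, the two usual versions of cumulative step-size adaptation (CSA) [12, 13] and the xNES step-size rule [11, 17] are
$$\gamma=\frac cd\Big(\frac{\|y\|}{\mathbb E\|N\|}-1\Big),\qquad\gamma=\frac c{2d}\Big(\frac{\|y\|^2}n-1\Big),\qquad\gamma=\frac{B(v)}{2dn\eta}.$$

The ES *converges linearly* on $f$ if there is $r>0$ such that, from every initial state, almost surely
$$\limsup_k\tfrac1k\log(\|X_k\|+\sigma_k)\le-r.$$
It *diverges linearly* if, in the same sense, $\liminf_k\frac1k\log\|X_k\|\ge r$.

*Random selection* means that $V_{k+1}$ is the unsorted tuple $U$. Write $S_m^M=\sum_{k=1}^m\min(\gamma_k,M)$. We use the following assumptions.

- **A1.** The rule $\gamma$ is bounded below, and $\min(\gamma,M)$ is uniformly continuous on $\mathbb R^n\times\mathcal K$ for every $M$ and every compact $\mathcal K$.
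- **A2.** There are $m,M$ such that $\mathbb ES_m^M\ge1$ on every nonzero linear function, for every initial path.
- **A3.** For every $M$ there is $q>0$ such that, for every initial path, with probability at least $q$ all orderings of $U$ give $\gamma_1\ge M$.
- **A4.** There are $\theta\in(0,1)$ and $m,M$ such that $\mathbb Ee^{\theta S_m^M}\ge2$ under random selection, for every initial path.

The next lemma shows that A2 is the growth condition of [17], and that A4 covers the unbiased rules.

**Lemma 2.2.**

(i) *For all parameter values, both CSA rules and the xNES rule satisfy A1, A3 and A4.*

(ii) *A path-free rule satisfies A4 if $\mathbb Ee^{\gamma(U)}>1$. This holds in particular if $\gamma(U)$ is nonconstant and $\mathbb E\gamma(U)\ge0$.*

(iii) *For CSA, and for rotation-invariant path-free rules satisfying A1, A2 holds whenever $\lim_k\mathbb E\gamma_k>0$ on a linear function.*

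*Proof.* For a path-free rule, the $\gamma_k$ are i.i.d., both under random selection and on a linear function. Fatou's lemma as $\theta\to1$ and $M\to\infty$, together with Jensen's inequality, gives (ii). Monotone convergence gives the path-free case of (iii). The xNES rule satisfies A4 by (ii).

A1 is immediate for the three rules. For A3, write the initial path as $\|y\|e$ with $\|e\|=1$. The probability that all $U^i$ lie within distance one of $te$ is positive and independent of $e$. On this event, $\|Y_1\|$ and $B$ tend to infinity with $t$, uniformly in $y$ and in the ordering.

It remains to check A2 and A4 for CSA. Suppose that the $A(V_k)$ are i.i.d. and square integrable, and that the stationary path $Y_\infty$ satisfies $\gamma_\infty:=\mathbb E\gamma(Y_\infty)>0$. We claim that there are $M,C$ such that
$$\mathbb ES_m^M\ge m\gamma_\infty/2-C\quad\text{for all $m$ and all initial paths $y$.}\tag{1}$$
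Choose $M\ge\gamma_\infty$ with $\mathbb E\min(\gamma(Y_\infty),M)>3\gamma_\infty/4$. Write $Y_k=(1-c)^ky+Y_k^0$, where $Y_k^0$ converges in law to $Y_\infty$. Since $\gamma$ is continuous and coercive, there are $k_0$ and $0<r_1<r_2$ such that
$$\mathbb E\min(\gamma(x+Y_k^0),M)\ge\gamma_\infty/2\quad\text{if }k\ge k_0\text{ and }\|x\|\notin[r_1,r_2].$$
The number of $k$ with $(1-c)^k\|y\|\in[r_1,r_2]$ is bounded independently of $y$. This proves (1), and with rotation invariance it proves (iii).

Finally, under random selection, multiply all samples by $1+t$ with $t>0$. Then $Y_\infty$ has the law of $(1+t)N$, so $\gamma_\infty\ge ct/d$. This change of law has relative entropy at most $n\lambda t^2$ per iteration. By Jensen's inequality and (1), the original law satisfies
$$\log\mathbb Ee^{S_m^M/2}\ge m\Big(\frac{ct}{4d}-n\lambda t^2\Big)-\frac C2.$$
Taking $t$ small and then $m$ large gives A4. ∎

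For xNES, the condition in (iii) reads
$$\sum_iw_i(\mathbb E\mathcal N_{i:\lambda}^2-1)>0.\tag{2}$$
For both CSA rules, it holds if $(2-c)(\sum_iw_i\mathbb E\mathcal N_{i:\lambda})^2>c\|w\|^2$. Indeed, $Y_\infty$ then has $n-1$ standard normal coordinates and one independent coordinate whose squared mean exceeds one, and Jensen's inequality applies to that coordinate.

### 2.3 Recurrence of the Normalized Process

Let $Z_k=X_k/\sigma_k$. On an SI function, the conditional law of $V_{k+1}$ depends only on $z=Z_k$. We denote it by $Q_{f,z}$.

A *selection law* is the law of any tuple $V$ obtained by permuting $U$, where the permutation may depend on $U$ and on further randomness. The law of $U$ itself is $Q^{\rm rand}$. Summing over permutations gives
$$\mathbb E\psi(V)\le\lambda!\,\mathbb E\psi(U)\qquad(\psi\ge0).\tag{3}$$
In particular, $X_k\ne0$ almost surely for $k\ge1$, so we may assume $X_0\neq0$.

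Primes denote the next state, and $\Delta\Phi=\mathbb E\Phi'-\Phi$ is the drift of a function $\Phi$ of the state. With $\bar\gamma=\min(\gamma(Y',V),M)$ and $\zeta=e^M+\|A(V)\|$, we have
$$\langle Z'\rangle\le e^{-\bar\gamma}\langle z\rangle\big(1+\zeta/\langle z\rangle\big).\tag{4}$$
By (3), the moments of $\zeta$ are bounded independently of $f$ and of the state.

For $0<\varepsilon\le1$, call $z$ *$\varepsilon$-flat* if $\|z\|>1/\varepsilon$ and $\|\nu(z+u)-\nu(z)\|\le\varepsilon$ whenever $\|u\|\le1/\varepsilon$. For each $f\in\mathcal F$, all sufficiently large $z$ are $\varepsilon$-flat. Quantitatively,
$$\|D\nu(x)\|\le K/\|x\|\ \text{ for all }x\neq0\quad\Longrightarrow\quad z\text{ is $\varepsilon$-flat for }\|z\|>2(1+K)/\varepsilon^2.\tag{5}$$

**Lemma 2.3.** *Assume A1 and A2. There are $\varepsilon_1,a_1,M>0$ and a bounded function $h$, all independent of $f\in\mathcal F$, such that at every state $(z,y)$ with $z$ $\varepsilon_1$-flat,*
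$$\mathbb E\big[\bar\gamma+h(Y',\nu(Z'))\big]-h(y,\nu(z))\ge a_1.$$

*Proof.* Take $m,M$ from A2. For a unit vector $e$, set $h(y,e)=\frac1m\sum_{j=0}^{m-1}\mathbb ES_j^M$, computed on the function $x\mapsto e\cdot x$ with initial path $y$. On that function,
$$\mathbb E[\bar\gamma+h(Y',e)]-h(y,e)=\tfrac1m\mathbb ES_m^M\ge\tfrac1m.$$
Two directions at angle $\alpha$ rank a pair of samples differently with probability $\alpha/\pi$. Hence $h$ is Lipschitz in $e$, uniformly in $y$.

Let $z$ be $\varepsilon$-flat and $e=\nu(z)$. Consider the event that $\|U^i\|\le1/\varepsilon$ and $|e\cdot(U^i-U^j)|>\varepsilon\|U^i-U^j\|$ for all $i\ne j$. Its probability does not depend on $f$ or $z$, and tends to one as $\varepsilon\to0$. On this event, the mean value theorem shows that $f$ and the linear function give the same ranking. Moreover, $\nu(Z')=\nu(z+A(V))$ is within $\varepsilon$ of $e$. Since $\bar\gamma$ and $h$ are bounded, the claim holds with $a_1=1/(2m)$ for small $\varepsilon$. ∎

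We deduce that $Z_k$ spends a positive fraction of the time in a bounded set. For path-free rules, stronger stability properties are proved in [17].

**Proposition 2.1.** *Assume A1 and A2. There are $q_1,R_*>0$, independent of $f\in\mathcal F$, with the following property. If $R\ge R_*$ and all $z$ with $\|z\|>R$ are $\varepsilon_1$-flat, then almost surely*
$$\liminf_k\tfrac1k\#\{j<k:\|Z_j\|\le R\}\ge q_1.$$

*Proof.* The process $\log\langle Z_k\rangle-h(Y_k,\nu(Z_k))$ is bounded below. By (4), its increment is at most
$$-\bar\gamma-h(Y',\nu(Z'))+h(y,\nu(z))+\zeta/\langle z\rangle.$$
This variable has a bounded conditional second moment. Its conditional mean is always at most a constant $C>0$. If $R_*$ is large, the mean is at most $-a_1/2$ when $\|z\|>R$. Theorem A.1 gives the claim with $q_1=a_1/(a_1+2C)$. ∎

## 3 Linear Convergence on Smooth SI Functions

We show in this section that homogeneity ties the movement of the solution to the lengths of the selected samples through an exact identity. We then build a step-size rule on that identity.

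### 3.1 A Rank-based Form of Euler's Homogeneous Function Theorem

Define on $[0,1]$
$$W(t)=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}t^{i-1}(1-t)^{\lambda-i},\qquad\omega=-W'.$$
The polynomial $\omega$ has Bernstein coefficients $\lambda(\lambda-1)(w_i-w_{i+1})$, so it is positive on $(0,1)$. For $0\le\varepsilon<1/2$, put
$$J_\varepsilon(w)=\Big(\int_\varepsilon^{1-\varepsilon}\sqrt{\omega(t)}\,dt\Big)^2.$$

Suppose that the samples are sorted by scores $T^i$, where the pairs $(U^i,T^i)$ are i.i.d. and $T^1$ has a continuous distribution function $F$. Conditioning on one pair gives
$$\mathbb E\sum_iw_i\psi(V^i)=\mathbb E\big[W(F(T^1))\psi(U^1)\big].\tag{6}$$

**Proposition 3.1.** *Let $f\in\mathcal F$ and $z\in\mathbb R^n$. The variable $T=\log p(z+N)$ has a distribution function $F_z$ with a continuous density $\rho_z$. Under $Q_{f,z}$,*
$$\mathbb E[z\cdot A(V)+B(V)]=-D(z),\qquad D(z):=\int_{\mathbb R}\omega(F_z(s))\,\rho_z(s)^2\,ds.\tag{7}$$

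*Proof.* Let $\phi$ be the density of $N$, and put $\psi(u)=z\cdot u+\|u\|^2-n$. By homogeneity,
$$F_z(s)=\int_{\{p\le1\}}e^{ns}\phi(e^sx-z)\,dx.$$
The domain is compact. Differentiating under the integral gives
$$\rho_z(s)=-\mathbb E[\psi(N)\mathbf 1_{T\le s}].$$
We also have $\mathbb E\psi(N)=0$ and
$$W(F_z(T))=W(1)+\int\omega(F_z(s))\rho_z(s)\mathbf 1_{T\le s}\,ds.$$
Substituting into (6) and using Fubini's theorem proves (7). ∎

The quantity $D(z)$ has a lower bound that involves no derivative of $f$.

**Lemma 3.1.** *For $0<\varepsilon<1/2$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that*
$$\inf_zD(z)\ge\frac{J_\varepsilon(w)}{L(f)+C_\varepsilon}.$$
*If $p$ is a norm, or the $m$-th root of a positive definite form of degree $m$, the term $L(f)$ can be omitted.*

*Proof.* Let $F_z(s_0)=\varepsilon$ and $F_z(s_1)=1-\varepsilon$. The Cauchy–Schwarz inequality gives
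$$J_\varepsilon(w)=\Big(\int_{s_0}^{s_1}\sqrt{\omega(F_z)}\,\rho_z\Big)^2\le(s_1-s_0)D(z).$$
For norms and roots of forms, Theorem A.2 gives $e^{s_0}\ge(\varepsilon/C)\mathbb Ep(z+N)$, while Markov's inequality gives $e^{s_1}\le\varepsilon^{-1}\mathbb Ep(z+N)$. Thus $s_1-s_0\le C_\varepsilon:=\log(C/\varepsilon^2)$. In general, $\log p-\log\|\cdot\|$ takes values in an interval of length $L(f)$, so $s_1-s_0\le L(f)+C_\varepsilon$. ∎

### 3.2 A Rule that Converges on All Smooth SI Functions

For $\tau>0$, define the potential $H=\|X\|^2+(2/\tau)\sigma^2$.

**Lemma 3.2.** *Assume A1 and A2, and let $f\in\mathcal F$. If $\Delta H\le-\varepsilon\sigma^2$ at every state for some $\varepsilon>0$, then the ES converges linearly on $f$. With $R$ as in Proposition 2.1, one can take $r=q_1\varepsilon/(2R^2+4/\tau)$.*

*Proof.* The process
$$H_k\exp\Big(\sum_{j<k}\frac{\varepsilon}{\|Z_j\|^2+2/\tau}\Big)$$
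is a nonnegative supermartingale, hence almost surely bounded. Proposition 2.1 bounds the sum from below. ∎

For $0<\tau<1/(n\eta)$, we introduce the *midpoint rule*
$$\sigma_{k+1}^2=\sigma_k^2\Big(1+\tau\big(B(V_{k+1})-\tfrac12\|A(V_{k+1})\|^2\big)\Big).\tag{8}$$
When $\eta=1$, it moves $\sigma_k^2$ towards the average of two variance estimates. One measures the selected points from $X_k$, as in the rank-$\mu$ update of CMA-ES. The other measures them from $X_{k+1}$, as in estimation of distribution algorithms. The two estimates are compared in [12].

**Theorem 3.1.** *Suppose that the midpoint rule satisfies $\mathbb E\log(\sigma_1/\sigma_0)>0$ on a linear function. Then it converges linearly on every $f\in\mathcal F$.*

*If moreover $\|D\nu(x)\|\le K/\|x\|$ for all $x\ne0$, the rate is at least*
$$\frac{a}{(1+L(f))(1+K)^2},$$
*where $a>0$ depends only on $n$, $w$ and $\tau$.*

*Proof.* Since $\|A(v)\|^2\le\sum_iw_i\|v^i\|^2$, the factor in (8) is at least $1-\tau n\eta>0$. So A1 holds, and A2 follows from Lemma 2.2. The terms in $\|A\|^2$ cancel in the increment of the potential:
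$$H'-H=\sigma^2\big(2z\cdot A+\|A\|^2+2B-\|A\|^2\big)=2\sigma^2(z\cdot A+B).$$
Proposition 3.1 gives $\Delta H=-2\sigma^2D(z)$. Linear convergence follows from Lemma 3.1 with $\varepsilon=1/4$ and Lemma 3.2. The bound on the rate follows from (5). ∎

The hypothesis does not involve $f$. By dominated convergence, it holds for all small $\tau$ if
$$\sum_iw_i(\mathbb E\mathcal N_{i:\lambda}^2-1)>\tfrac12\mathbb E\Big(\sum_iw_i\mathcal N_{i:\lambda}\Big)^2+\tfrac12(n-1)\|w\|^2.\tag{9}$$
We give two ways to meet (9).

*Small population.* Take $\lambda\ge3$ and $w=(\eta,0,\dots,0)$. With $b=\mathbb E\mathcal N_{1:\lambda}^2-1>0$, condition (9) is $\eta<2b/(n+b)$.

*Learning rate one.* Give weight $1/\mu$ to each of the best $\mu$ among $\lambda=10\mu$ samples, with $\mu\ge n$. By Jensen's inequality, (9) holds if $\sum_iw_i\mathbb E\mathcal N_{i:\lambda}^2>3$. As $\mu\to\infty$, this sum tends to the second moment of a standard normal variable conditioned on its lowest decile, which exceeds $3.2$. So (9) holds once $\mu$ also exceeds an absolute constant.

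### 3.3 Sufficient Condition for the Convergence of the xNES Rule

For xNES, the same potential leaves two error terms.

**Theorem 3.2.** *Consider the xNES rule with $d\ge2$ and weights satisfying (2). It converges linearly on $f\in\mathcal F$ if*
$$2\inf_zD(z)>\|w\|^2\big(n+(\lambda+1)\sqrt n\big)+\frac{5\lambda w_1}d.\tag{10}$$

*Proof.* Put $t=1/(dn)\le1/4$, $\tau=t/\eta$ and $\psi(x)=e^x-1-x$. By (7),
$$\Delta H/\sigma^2=-2D(z)+\mathbb E\|A\|^2+(2/\tau)\mathbb E\psi(\tau B).$$

View $U$ as an $n\times\lambda$ matrix. For every ordering, $\|A\|^2\le\|w\|^2(n+\|U^\top U-nI\|_F)$, where $\|\cdot\|_F$ is the Frobenius norm. Since $\mathbb E\|U^\top U-nI\|_F^2=n\lambda(\lambda+1)$, the term $\mathbb E\|A\|^2$ is at most the first term on the right of (10).

The function $\psi$ is convex and nonnegative. Therefore
$$\mathbb E\psi(\tau B)\le\frac{\lambda w_1}\eta\big((1-2t)^{-n/2}e^{-nt}-1\big)\le\frac{\lambda w_1}\eta\big(e^{2nt^2}-1\big)\le\frac{5\lambda w_1nt^2}{2\eta},$$
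where we used $2nt^2\le1/4$. Multiplying by $2/\tau$ gives $5\lambda w_1/d$, and Lemma 3.2 applies. ∎

The last statement of Lemma 3.1 now gives a condition that is free of the conditioning.

**Corollary 3.1.** *Fix weights $\bar w$ with sum one that satisfy (2). There is $a>0$, depending only on $\bar w$, with the following property. For every $n\ge2$, the xNES rule with $w=\eta\bar w$, $\eta\le a/n$ and $d\ge1/a$ converges linearly on every norm that is $C^1$ away from $0$, and on every positive definite form of any degree.*

*Proof.* The left side of (10) is at least $2\eta J_{1/4}(\bar w)/C_{1/4}$. The right side is at most $\eta a(6\lambda+2)$. ∎

When only one weight is nonzero, xNES coincides with the rule of [10]. In that case, Corollary 3.1 removes the dependence on the Hessian from the parameter conditions of [10, Theorem 2.2].

## 4 Linear Divergence of Unbiased Step-size Rules

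We construct PH functions that oscillate at a small angular scale $\delta$. When $\sigma\gg\delta\|X\|$, the oscillation acts as noise and $\log\|X\|$ drifts upwards. When $\sigma$ is of order $\delta\|X\|$ or less, the algorithm may progress, but only by $O(\delta)$ per iteration. Assumption A4 brings it back to large step-sizes often enough to lose an amount of order $\delta^\theta$, which is larger.

### 4.1 Smooth PH Functions that Imitate Noise

A *noise profile of height $L$* is a $C^1$ function $G$ on $[0,1]$ with $G'>0$, $G(0)=0$ and $G(1)=L$. Let $\xi^1,\dots,\xi^\lambda$ be the images under $G$ of independent uniform variables, independent of $U$. Denote by $Q_z^G$ the selection law obtained by sorting the scores
$$\log\|z+U^i\|+\xi^i.$$
The noise has density at most $1/\min G'$. The law $Q_z^G$ depends continuously on $z$, and it tends to $Q^{\rm rand}$ as $\|z\|\to\infty$.

The next proposition imitates this noise down to scale $\delta$, while keeping the curvature of the level sets of order $1/\delta$. A sinusoidal perturbation would have curvature of order $1/\delta^2$, which is too large for our argument.

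**Proposition 4.1.** *Let $G$ be a noise profile of height $L$, and let $\varepsilon>0$. There are $a,K>0$ and, for each $\delta\in\{\pi,\pi/2,\pi/3,\dots\}$, a PH$_1$ function $p_\delta$ that is positive and $C^\infty$ away from $0$, such that $L(p_\delta)\le L$ and*

(i) *$\|D\nu(x)\|\le K/(\delta\|x\|)$ for all $x\ne0$;*

(ii) *$\operatorname{dist}(Q_{p_\delta,z},Q_z^G)\le\varepsilon$ whenever $\delta\langle z\rangle\le a$.*

*Proof. Part 1: construction.* Choose an integer $N_0$ with $4\lambda^2L/(N_0\min G')<\varepsilon$. Put $t_j=G^{-1}((j-\frac12)L/N_0)$ for $1\le j\le N_0$. Choose $r>0$ so that the intervals $[t_j-r,t_j+r]$ are disjoint and contained in $(r,1-r)$. Let $\chi\ge0$ be smooth and supported in $[-r,r]$, with $\chi(0)=1$.

The integral $\int\chi(t)(t^2+\beta)^{-1}dt$ decreases from $\infty$ to $0$ as $\beta$ runs through $(0,\infty)$. Choose $\beta=\beta(\delta)$ so that it equals $L/(N_0\delta)$. Define $G_\delta$ on $[0,1]$ by
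$$G_\delta(0)=0,\qquad G_\delta'(t)=\delta\sum_j\frac{\chi(t-t_j)}{(t-t_j)^2+\beta}.$$
This function rises by $L/N_0$ on each of the intervals and is constant between them. Hence $|G_\delta-G|\le2L/N_0$.

Extend $G$ and $G_\delta$ to even, 2-periodic functions. With $\vartheta(x)=\arccos(x_1/\|x\|)$, set
$$p_\delta(x)=\|x\|\exp G_\delta(\vartheta(x)/\delta).$$
The function $G_\delta$ is constant near each integer, and $\pi/\delta$ is an integer. So $p_\delta$ is smooth away from $0$, including on the $x_1$-axis. Clearly $L(p_\delta)\le L$.

*Part 2: proof of (i).* Let $e_\vartheta$ be the unit vector in the direction of increasing $\vartheta$. Then
$$\nu(x)=\cos\alpha\,\frac x{\|x\|}+\sin\alpha\,e_\vartheta,\qquad\alpha=\arctan\frac{G_\delta'(t)}\delta,\qquad t=\frac\vartheta\delta.$$
On the $j$-th interval, $\alpha$ is the argument of the planar vector $((t-t_j)^2+\beta,\ \chi(t-t_j))$. Uniformly in $\beta$, this vector has length bounded below and derivative bounded above. Hence $|d\alpha/d\vartheta|\le C/\delta$.

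Moreover, $\alpha=0$ when $\vartheta$ is within $r\delta$ of $0$ or $\pi$. Elsewhere, $\|De_\vartheta\|\le C/(\|x\|\sin\vartheta)\le C'/(\delta\|x\|)$. This proves (i).

*Part 3: equidistribution.* We claim that, as $\delta\langle z\rangle\to0$, the pair
$$\big(N,\ \vartheta(z+N)/\delta\bmod2\big)$$
converges in law to $N$ paired with an independent uniform variable. It suffices to show that $\mathbb E[\psi(N)e^{\mathrm i\pi j\vartheta(z+N)/\delta}]\to0$ for $\psi\in C_c^\infty$ and integers $j\ne0$.

Insert a smooth cutoff that vanishes within distance $b$ of the $x_1$-axis and equals one beyond distance $2b$. This changes the expectation by $O(b)$, uniformly in $z$. The vector field $\|x\|e_\vartheta$ differentiates $\vartheta$ to one, and its divergence is $(n-2)\cot\vartheta$. On the support of the integrand, the field and its divergence are $O_{\psi,b}(\langle z\rangle)$. Integration by parts along this field bounds the remaining integral by $C_{\psi,b}\delta\langle z\rangle$. Letting $b\to0$ last proves the claim.

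*Part 4: proof of (ii).* Suppose that (ii) fails for every $a$. Then it fails along a sequence with $\delta_k\langle z_k\rangle\to0$. We may assume that $z_k$ converges or tends to infinity. Consider the scores
$$\log(\|z_k+U^i\|/\langle z_k\rangle)+G(\vartheta(z_k+U^i)/\delta_k).$$
By Part 3, jointly with $U$, they have the same limit in law as the scores in which the second term is replaced by $\xi^i$. The limit has no ties. So the distance between the resulting selection law and $Q_{z_k}^G$ tends to zero.

Replacing $G$ by $G_{\delta_k}$ can change the ranking only if two scores are within $4L/N_0$. The upper limit of the probability of this event is at most $4\lambda^2L/(N_0\min G')<\varepsilon$. This is a contradiction. ∎

### 4.2 Divergence in Every Dimension

For a selection law $Q$ and $z\neq0$, the drift of $\log\|X\|$ is
$$\ell(z,Q)=\mathbb E_Q\log\frac{\|z+A(V)\|}{\|z\|}.$$
The integrand is at least $-\|A\|/\|z+A\|$. Since $n\ge2$, inequality (3) gives a constant $C_1$ such that, for all $z\neq 0$ and all $Q$,
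$$\ell(z,Q)\ge-\frac{C_1}{\langle z\rangle},\qquad\mathbb E_Q\log^2\frac{\|z+A(V)\|}{\langle z\rangle}\le C_1.\tag{11}$$

We need two continuity properties. First, selection laws form a tight set. So if a family of functions is uniformly bounded and equicontinuous on compact sets, its expectations are uniformly continuous in $Q$, uniformly over the family. Second, truncating the logarithm and using (11) shows that $\ell(z,Q)$ is uniformly continuous in $Q$, uniformly for bounded $z$.

**Proposition 4.2.** *Assume A1–A4. Let either $Q_z=Q^{\rm rand}$ for all $z$, or $Q_z=Q_z^G$ for a noise profile of height $L$. Suppose that $\ell(z,Q_z)>0$ for all $z\ne0$. Then the ES diverges linearly on some $C^\infty$ function $f\in\mathcal F$. In the second case, one can take $L(f)\le L$.*

*Proof. Part 1: two auxiliary functions.* Take $\theta,m$ from A4, and $M$ large enough for both A4 and Lemma 2.3. Define
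$$\mathcal Tu(y)=\mathbb E_{Q^{\rm rand}}[e^{\theta\bar\gamma}u(Y')],\qquad h_0=\sum_{j=0}^{m-1}2^{-j/m}\mathcal T^j1.$$
By A1, the function $h_0\ge1$ is bounded and uniformly continuous. Since $\mathcal T^m1\ge2$, we have $\mathcal Th_0\ge2^{1/m}h_0$. With $h$ from Lemma 2.3, set
$$\Psi_0=h_0(y)\langle z\rangle^{-\theta},\qquad\Psi_1=e^{\theta h(y,\nu(z))}\langle z\rangle^{-\theta}.$$
Let $\Lambda\ge1$ bound $h_0$ and $e^{|h|}$. Inequality (4) implies
$$\langle Z'\rangle^{-\theta}\ge\langle z\rangle^{-\theta}e^{\theta\bar\gamma}(1-\zeta/\langle z\rangle).$$

For $\Psi_0$, apply the first continuity property to the functions $v\mapsto e^{\theta\bar\gamma}h_0(Y')$, indexed by $y$. For $\Psi_1$, apply Lemma 2.3 and Jensen's inequality. We obtain $\varepsilon_2,a_2,R_0>0$, independent of $f$, such that for $\|z\|\ge R_0$,
$$\Delta\Psi_0\ge a_2\langle z\rangle^{-\theta}\quad\text{if }\operatorname{dist}(Q_{f,z},Q^{\rm rand})\le2\varepsilon_2,\tag{12}$$
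$$\Delta\Psi_1\ge a_2\langle z\rangle^{-\theta}\quad\text{if $z$ is $\varepsilon_1$-flat.}\tag{13}$$

*Part 2: choice of constants.* Enlarge $R_0$ so that $\operatorname{dist}(Q_z,Q^{\rm rand})\le\varepsilon_2$ for $\|z\|\ge R_0$. The function $\ell(z,Q_z)$ is positive and continuous, and it tends to infinity at $0$. It therefore has a positive infimum on each bounded set. Put
$$a_0=\inf_{0<\|z\|\le R_0}\ell(z,Q_z),\qquad\kappa=\frac{a_0}{4\Lambda}.$$
Since $\theta<1$, there is $R_1\ge R_0$ such that $\kappa a_2\langle z\rangle^{-\theta}\ge2C_1/\langle z\rangle$ for $\|z\|\ge R_1$.

The variables $\log(\|z+N\|/\langle z\rangle)$ form a tight family. Hence, for the profile $G(t)=Lt$, the law $Q_z^G$ tends to $Q^{\rm rand}$ as $L\to\infty$, uniformly in $z$. In both cases of the statement, Proposition 4.1 can therefore approximate $Q_z$ as closely as we wish. We obtain a family $(p_\delta)$ and $a>0$ such that, whenever $\delta\langle z\rangle\le a$,
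$$\operatorname{dist}(Q_{p_\delta,z},Q_z)\le\varepsilon_2,\qquad\ell(z,Q_{p_\delta,z})\ge\tfrac12\ell(z,Q_z)\ \text{ if also }\|z\|\le R_1.\tag{14}$$
By (5), there is $K'$ such that $z$ is $\varepsilon_1$-flat for $p_\delta$ whenever $\delta\langle z\rangle\ge K'$.

Choose $M'$ with $(K'+1)e^{-M'}\le\frac12a(2\Lambda)^{-1/\theta}$, and take the corresponding $q\le1$ from A3. None of these constants depends on $\delta$, which we choose last.

*Part 3: a positive drift at every state.* Run the ES on $p_\delta$, and define
$$\Psi_*=\Lambda(\delta/a)^\theta,\qquad\Psi=\max\Big(\Psi_0-\Psi_*,\ \frac q{8\Lambda}\Psi_1\Big),\qquad\Phi=\log\|X\|+\kappa\Psi.$$
Then $0<\Psi\le\Lambda$. The drift of $\Psi$ is at least the drift of whichever term attains the maximum at the current state. We show that, for small $\delta$, there is $a_3>0$ with
$$\Delta\Phi\ge a_3\langle z\rangle^{-\theta}\quad\text{at every state.}\tag{15}$$

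Suppose first that the first term attains the maximum. Then $\Psi_0>\Psi_*$, so $\delta\langle z\rangle<a$ and (14) applies.

- If $\|z\|\le R_0$, then $\Delta\Phi\ge a_0/2-\kappa\Lambda=a_0/4$.
- If $R_0<\|z\|\le R_1$, then (12) and (14) give $\Delta\Phi\ge\kappa a_2\langle z\rangle^{-\theta}$.
- If $\|z\|>R_1$, then (11) and (12) give $\Delta\Phi\ge\frac12\kappa a_2\langle z\rangle^{-\theta}$.

Suppose now that the second term attains the maximum. Then $\langle z\rangle^{-\theta}-\Psi_*\le\frac q8\langle z\rangle^{-\theta}$, and hence
$$\langle z\rangle^{-\theta}\le2\Psi_*,\qquad\Psi\le q\Psi_*/4.\tag{16}$$
In particular, $\langle z\rangle$ is at least a fixed multiple of $1/\delta$, so $\|z\|\ge R_0$ for small $\delta$.

- If $\delta\langle z\rangle\ge K'$, then (13) gives $\Delta\Psi\ge\frac{qa_2}{8\Lambda}\langle z\rangle^{-\theta}$.
- If $\delta\langle z\rangle<K'$, we use A3. For small $\delta$, with probability at least $q/2$, we have both $\gamma\ge M'$ and $\|A\|\le1/\delta$. On this event,
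$$\langle Z'\rangle\le1+(K'+1)e^{-M'}/\delta\le a(2\Lambda)^{-1/\theta}/\delta,$$
so $\Psi_0'\ge2\Psi_*$ and $\Psi'\ge\Psi_*$. By (16), $\Delta\Psi\ge q\Psi_*/4\ge\frac q8\langle z\rangle^{-\theta}$.

In these last two cases, $\langle z\rangle^{1-\theta}$ tends to infinity uniformly as $\delta\to0$. So for small $\delta$, the gain $\kappa\Delta\Psi$ is at least twice the possible loss $C_1/\langle z\rangle$ in (11). This proves (15).

*Part 4: conclusion.* Fix such a $\delta$, and take $R$ as in Proposition 2.1. By (11), the increments of $\Phi$ have bounded conditional variances. Since $\Psi$ is bounded, Theorem A.1 and (15) give, almost surely,
$$\liminf_k\frac1k\log\|X_k\|\ge a_3\liminf_k\frac1k\sum_{j<k}\langle Z_j\rangle^{-\theta}\ge a_3q_1(1+R)^{-\theta}>0.$$
The function $f=\exp(-1/p_\delta)$, with $f(0)=0$, is $C^\infty$ on $\mathbb R^n$ and has the same ranking as $p_\delta$. ∎

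**Theorem 4.1.** *Let $n\ge2$. Every ES satisfying A1–A4 diverges linearly on some $C^\infty$ function $f\in\mathcal F$. This applies to both CSA rules and to the xNES rule, for every population size, weight vector, cumulation parameter and damping for which the step-size grows on linear functions.*

*Proof.* The function $\log\|\cdot\|$ is subharmonic. Its mean over the sphere with center $z$ and radius $s$ is symmetric in $\|z\|$ and $s$, so this mean is at least $\log\max(\|z\|,s)$. Under random selection, $A(V)$ is an isotropic Gaussian vector. Thus $\ell(z,Q^{\rm rand})>0$ for all $z\neq0$, and Proposition 4.2 applies. The last statement follows from Lemma 2.2. ∎

The function $f$ increases strictly along every half-line from $0$, and its only critical point is its minimum.

### 4.3 Divergence Close to the Sphere Function

We now estimate how much noise Proposition 4.2 requires. In high dimension, it is enough to compare the mean inward movement with the mean squared length of a step.

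**Lemma 4.1.** *For $\varepsilon\in(0,1)$ there is $C(\varepsilon)$ such that the following holds when $n\ge C(\varepsilon)\lambda\log\lambda$. If $z\ne0$ and a selection law $Q$ satisfy*
$$2z\cdot\mathbb E_QA\ge-(1-\varepsilon)n\|w\|^2,$$
*then $\ell(z,Q)>0$.*

*Proof.* Put $b=A/(\sqrt n\|w\|)$, $x=z/(\sqrt n\|w\|)$ and $r=\|x\|$. Let $\alpha=b\cdot x/r$, and let $\beta$ be the norm of the component of $b$ orthogonal to $x$.

Under random selection, $b$ has the law of $N/\sqrt n$. The variables $\alpha$ and $\beta-1$ then have Gaussian tails at scale $n^{-1/2}$, and $\mathbb P(\beta\le t)\le(2t)^{n-1}$ for $n\geq4$. By (3), selection multiplies these bounds by at most $\lambda!$. Consequently, as $\lambda\log\lambda/n\to0$, we have $\alpha\to0$, $\beta\to1$ and $1/\beta\to1$ in every $L^s$ with $s<\infty$, uniformly in $z$, $w$ and $Q$.

Set $r_0=3/\sqrt\varepsilon$. Uniformly for $r\le r_0$,
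$$2\ell(z,Q)=\mathbb E\log\frac{(r+\alpha)^2+\beta^2}{r^2}\ge\log(1+r_0^{-2})-o(1).$$
For $r>r_0$, use $\log(1+t)\ge t-t^2/(1+t)$ and $r/\|x+b\|\le1+\|b\|/\beta$. Since $\mathbb E[2\alpha r]\ge-(1-\varepsilon)$, we obtain
$$2r^2\ell(z,Q)\ge\mathbb E[2\alpha r+\|b\|^2]-\mathbb E\Big[\Big(2|\alpha|+\frac{\|b\|^2}{r_0}\Big)^2\Big(1+\frac{\|b\|}\beta\Big)^2\Big]\ge\varepsilon-\frac4{r_0^2}-o(1).$$
Both lower bounds are eventually positive. ∎

**Lemma 4.2.** *Let $n\ge4$, and take expectations under $Q_z^G$.*

(i) *If $G(t)=Lt$, then $|z\cdot\mathbb EA|\le\lambda w_1/L$ for all $z$.*

(ii) *Fix $w$ and a noise profile $G_1$ of height one. For $G=LG_1$,*
$$\limsup_{L\to\infty}\ L\sup_{n\ge4,\ z}|z\cdot\mathbb EA|\le\int_0^1\frac{\omega(t)}{G_1'(t)}\,dt.$$

*Proof.* Let $T=\log\|z+N\|$, and let $F,\rho$ be the distribution function and density of the score $T+\xi$. Put $\Omega(t)=\mathbb EW(F(t+\xi))$. By (6) and Gaussian integration by parts,
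$$z\cdot\mathbb EA=\mathbb E\Big[\Omega'(T)\frac{z\cdot(z+N)}{\|z+N\|^2}\Big],\qquad|\Omega'(t)|=\mathbb E\big[\omega(F(t+\xi))\rho(t+\xi)\big].$$
For $n\ge4$, the function $\|\cdot\|^{-2}$ is superharmonic, so $\|z\|^2\,\mathbb E\|z+N\|^{-2}\le1$. Therefore $|z\cdot\mathbb EA|\le\|\Omega'(T)\|_{L^2}$.

In case (i), the density of $\xi$ is at most $1/L$. Hence $|\Omega'|\le(W(0)-W(1))/L\le\lambda w_1/L$.

In case (ii), let $F_1,\rho_1$ be the distribution function and density of $\xi/L$. The density $\rho_1$ is bounded, and it is continuous on $(0,1)$. For an independent copy $\tilde T$ of $T$,
$$F(t+Ls)=\mathbb EF_1\Big(s+\frac{t-\tilde T}L\Big),\qquad L\rho(t+Ls)=\mathbb E\rho_1\Big(s+\frac{t-\tilde T}L\Big).$$
The quantile bound in the proof of Lemma 3.1 shows that $(T-\tilde T)/L\to0$ in probability, uniformly in $z$ and $n$. By bounded convergence, $L|\Omega'(T)|$ tends in $L^2$, with the same uniformity, to $\int\omega(F_1)\rho_1^2=\int_0^1\omega/G_1'$. ∎

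**Theorem 4.2.** *There is an absolute constant $C$ such that, if $n\ge C\lambda\log\lambda$, the function in Theorem 4.1 can be chosen with*
$$L(f)\le\frac{3\lambda w_1}{n\|w\|^2}\le\frac{3\lambda^{3/2}}{\eta n}.$$

*Proof.* Take $G(t)=Lt$ with $L=3\lambda w_1/(n\|w\|^2)$. By Lemma 4.2(i), Lemma 4.1 applies with $\varepsilon=1/3$. Proposition 4.2 then gives $f$. The second inequality follows from $w_1\le\|w\|$ and $\|w\|\ge\eta/\sqrt\lambda$. ∎

With the customary choices $\eta=1$ and $\lambda=4+\lfloor3\log n\rfloor$, CSA thus diverges for large $n$ on a smooth PH$_1$ function satisfying
$$\|x\|\le p(x)\le\big(1+O(n^{-1}\log^{3/2}n)\big)\|x\|.$$
This bound holds whatever the damping, although the function depends on it.

### 4.4 The Critical Eccentricity for the xNES Rule

For xNES with a small learning rate, our conditions for convergence and for divergence match, including the constant.

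**Theorem 4.3.** *Fix weights $\bar w$ with sum one that satisfy (2), and let $\varepsilon\in(0,1)$. There are $n_0,a>0$ such that the following holds for the xNES rule with $w=\eta\bar w$, whenever $n\ge n_0$, $\eta n\le a$ and $d\eta n\ge1/a$. Put*
$$L^*=\frac{2J_0(\bar w)}{\eta n\|\bar w\|^2}.$$

(i) *The ES converges linearly on every $f\in\mathcal F$ with $L(f)\le(1-\varepsilon)L^*$.*

(ii) *It diverges linearly on some $C^\infty$ function $f\in\mathcal F$ with $L(f)\le(1+\varepsilon)L^*$.*

*Proof.* The quantities $\omega$, $J_\varepsilon$ and $\mathbb EA$ are proportional to $\eta$. Taking $a$ small makes $L^*$ as large as needed and ensures $d\ge2$.

(i) Choose $\varepsilon'>0$ with $J_{\varepsilon'}(\bar w)\ge(1-\varepsilon/4)J_0(\bar w)$. Then take $a$ so small that $C_{\varepsilon'}\le\varepsilon L^*/4$. By Lemma 3.1,
$$2\inf_zD(z)\ge\frac{1-\varepsilon/4}{1-3\varepsilon/4}\,n\|w\|^2\ge(1+\varepsilon/2)\,n\|w\|^2.$$
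The right side of (10) is at most
$$n\|w\|^2\Big(1+\frac{\lambda+1}{\sqrt n}+\frac{5\lambda a}{\|\bar w\|^2}\Big).$$
So Theorem 3.2 applies for large $n_0$ and small $a$.

(ii) Let $\bar\omega$ be the polynomial $\omega$ associated with $\bar w$. Take $G_1'$ proportional to $\sqrt{\bar\omega+b}$. For small $b>0$,
$$\int_0^1\frac{\bar\omega}{G_1'}\le\Big(\int_0^1\sqrt{\bar\omega+b}\Big)^2\le(1+\varepsilon/4)J_0(\bar w).$$
Put $L=(1+\varepsilon)L^*$ and $G=LG_1$. For small $a$, Lemma 4.2(ii) gives, for all $z$,
$$2|z\cdot\mathbb EA|\le\frac{2\eta(1+\varepsilon/2)J_0(\bar w)}L=\frac{1+\varepsilon/2}{1+\varepsilon}\,n\|w\|^2.$$
For large $n_0$, Lemma 4.1 and Proposition 4.2 conclude the proof. ∎

## 5 Continuous SI Functions

The representation theorem of [18] needs only continuity. We show that convergence on the whole class needs more. A negative bias, such as that of the midpoint rule, causes premature convergence on a suitable continuous function.

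**Theorem 5.1.** *Consider a path-free rule satisfying A1–A3 and $\mathbb E\gamma(U)^2<\infty$. There are a continuous PH$_1$ function $p$, positive away from $0$, and an initial state from which $X_k$ stays bounded away from $0$ with positive probability.*

*Proof.* If $\mathbb E\gamma(U)\ge0$, then A4 holds by Lemma 2.2(ii), and Theorem 4.1 applies. Assume that $\mathbb E\gamma(U)<0$. Let
$$g(t)=\sum_{j\ge1}j^{-2}\cos(2\pi2^jt).$$
Choose a continuous PH$_1$ function $p$, positive away from $0$, that equals $\|x\|e^{g(x_1/x_2)}$ on the cone $\{x_2\ge\|x\|/4\}$.

*Part 1.* We show that $Q_{p,z}\to Q^{\rm rand}$ as $\|z\|\to\infty$ with $z_2\ge\|z\|/2$. Fix an integer $i_0\geq1$, and put $j_0=\lceil\log_2z_2\rceil+i_0$. For a sample $x=z+N$, let $s$ be the fractional part of $2^{j_0}x_1/x_2$.

The variable $x_1/x_2-z_1/z_2$ is of order $1/\|z\|$ in probability, and $\sum_{j<j_0}2^jj^{-2}=O(2^{j_0}j_0^{-2})$. Hence $j_0^2\log p(x)$ is the sum of a constant depending on $z$, a term bounded in probability, and
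$$\Theta(s)=\sum_{i\ge0}\Big(\frac{j_0}{j_0+i}\Big)^2\cos(2\pi2^is).$$

Given $N_2,\dots,N_n$, the variable $2^{j_0}x_1/x_2$ is Gaussian. With probability tending to one, its standard deviation is at least $2^{i_0-1}$. Up to an error $O(2^{-i_0})+o(1)$ in total variation, we may therefore take $s$ uniform and independent of the integer part and of $N_2,\dots,N_n$. These last variables determine $N$ to within $2^{1-i_0}$.

It now suffices to show that, for uniform $s$ and each fixed $C$,
$$\sup_u\mathbb P(|\Theta(s)-u|\le C)\to0\quad\text{as }j_0\to\infty.\tag{17}$$
Indeed, the ranking of the $\lambda$ samples is then asymptotically that of their independent values of $\Theta$, and we let $i_0\to\infty$ afterwards.

To prove (17), fix $m$ and write $s=(l+s')/2^m$, where the integer $l$ and $s'\in[0,1)$ are independent. Put $\Sigma_m(s)=\sum_{i<m}\cos(2\pi2^is)$. The terms of $\Theta$ with $i\ge m$ depend only on $s'$. The other terms sum to $\Sigma_m(s)+o(1)$, and $|\Sigma_m(s)-\Sigma_m(l/2^m)|\le2\pi$. Conditioning on $s'$ bounds the upper limit in (17) by
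$$\sup_u\mathbb P(|\Sigma_m(s)-u|\le C+4\pi+1).$$
This tends to zero as $m\to\infty$, by Theorem A.3.

*Part 2.* By Part 1 and (3), there are $a,R>0$ such that $\mathbb E_{Q_{p,z}}\gamma\le-2a$ whenever $\|z\|\ge R$ and $z_2\ge\|z\|/2$. Start at the coordinate vector $X_0=e_2$. Stop when $\|X_k-e_2\|>1/4$ or $\|Z_k\|<R$.

Theorem A.1 and Chebyshev's inequality give a constant $C$, independent of $\sigma_0$, such that with probability at least $1/2$,
$$\sigma_k\le\sigma_0e^{C-ak}\quad\text{and}\quad\|A(V_k)\|\le Ck$$
for all $k\geq1$ up to and including the stopping time. For small $\sigma_0$, these bounds prevent both stopping conditions. On this event, $\|X_k\|\ge3/4$ for all $k$. ∎

## 6 Summary and Conclusion

The smooth SI functions studied in [18] form a class on which a single non-elitist ES converges linearly. The midpoint rule does so under the sole condition that it increases the step-size on linear functions. The reason is identity (7), which turns a quadratic potential into a supermartingale on every function of the class.

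The standard unbiased rules lack this property. Each diverges on some function of the class, and in high dimension that function can be uniformly close to the Euclidean norm. In particular, the hypotheses of [17] do not imply convergence for any parameter setting of CSA or xNES considered here. For xNES with a small learning rate, Theorem 4.3 gives the eccentricity at which divergence first becomes possible.

Two questions remain open. We have not classified the path-free rules with $\mathbb Ee^{\gamma(U)}\le1$; for example, we do not know whether the coefficient $1/2$ in (8) can be reduced. Our results also concern isotropic sampling only, and they do not decide whether covariance matrix adaptation can converge on all of $\mathcal F$.

## Appendix A: Classical Results

**Theorem A.1** ([8]). *Let $(M_k)$ be a martingale with $M_0=0$ and $\mathbb E(M_k-M_{k-1})^2\le v$ for all $k\geq1$. Then $M_k/k\to0$ almost surely. For $a,C>0$,*
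$$\mathbb P(\exists k\ge1:|M_k|\ge C+ak)\le v\sum_{k\ge1}(C+ak)^{-2}.$$

**Theorem A.2** ([7, Theorem 8]). *There is an absolute constant $C$ with the following property. Let $P$ be a nonzero polynomial map of degree at most $m$ from $\mathbb R^n$ to a Banach space $E$, and let $p=\|P\|_E^{1/m}$. For all $z\in\mathbb R^n$ and $t>0$,*
$$\mathbb P\big(p(z+N)\le t\,\mathbb Ep(z+N)\big)\le Ct.$$

**Theorem A.3** ([15]). *If $s$ is uniform on $[0,1]$, then $\sqrt{2/m}\,\sum_{i=0}^{m-1}\cos(2\pi2^is)$ converges in law to a standard normal variable as $m\to\infty$.*
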